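# Minimax Regret for Multi-device, Multi-tenant Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML provider trains models for $N$ users on $M$ shared devices, and each user incurs regret until her best model has been trained. Yu et al. (2018) bounded the total regret of their algorithm MM-GP-EI by $O((\mathbf{MIU}+M)N^2\bar c/M)$. Here $\mathbf{MIU}$ is the maximum incremental uncertainty of the Gaussian prior and $\bar c$ is the mean cost of the optimal models. For confidence radius $R$, the hidden constant exceeds $e^{R^2/2}$.

Under the same assumption, we give a polynomial-time algorithm with regret
$$O\!\left(R\,(W+N+M)\,\frac{N}{M}\,\bar c\right),$$
where the constant is absolute. The quantity $W\le 1+\mathbf{MIU}$ replaces the least informative observations in the definition of $\mathbf{MIU}$ by the most informative ones. It can stay bounded while $\mathbf{MIU}$ grows linearly. The bound follows from a stronger comparison with schedules that know every model's performance in advance. We prove matching lower bounds, which determine the minimax regret up to an absolute constant for every vector of optimal-model costs. We also show that MM-GP-EI itself suffers both the factor $N^2$ and the factor $e^{R^2/2}$.

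## 1 Introduction

A cloud AutoML service receives datasets from many users and searches for a good model for each one. Training a model serves two purposes: it may give some user a better result, and it reveals information about correlated models. Devices are limited and training times vary widely, so the provider must decide who waits.

Yu et al. (2018) formalized this problem and analyzed a rule based on expected improvement (EI). Their theorem leaves two questions open. *What is the smallest regret a provider can guarantee? Does expected improvement achieve it?*

We answer the first question up to an absolute constant, and the second in the negative. Our algorithm, MM-GP-Split, separates learning from serving. It needs the same inputs as MM-GP-EI, and in particular it does not need to know $R$.

| | Yu et al. (2018) | This paper |
|---|---|---|
| Regret for fixed $R$ | $(\mathbf{MIU}+M)N^2\bar c/M$ | $(W+N+M)N\bar c/M$ |
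| Factor depending on $R$ | at least $e^{R^2/2}$ | $R$ |
| Independent smooth Matérn tasks, unit costs, large candidate sets | $N^2T$ | $N+N^2/M$ |
| Comparison with a schedule that knows all values | none | constant factor plus a learning term |
| Lower bound | none | matching |

## 2 Related Work

**Multi-tenant AutoML.** Li et al. (2018) studied multi-tenant model selection on one device. The closest work is Yu et al. (2018), whose model, regret and assumption we adopt. We know of no later improvement of their theorem and no lower bound for their problem.

**Expected improvement methods.** EI per unit cost is due to Snoek et al. (2012). The exponential constant comes from the analysis of Bull (2011). Wang et al. (2025) reduce it for a single task, but it remains exponential in $R^2$. Astudillo et al. (2021) show that EI per unit cost can be arbitrarily suboptimal under a budget. Our Theorem 5 is a quantitative result in the same spirit.

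**Noise-free and parallel bandits.** For one task with equal costs, Iwazaki (2025) gives nearly optimal rates for GP-UCB, Liu (2027) settles the critical Matérn case, and Takeno and Iwazaki (2026) treat parallel queries. These results do not cover competing users or unequal costs. We borrow variance-based batch selection from Contal et al. (2013) and Desautels et al. (2014). Treating a prediction as a provisional observation is the kriging believer idea of Ginsbourger et al. (2010).

**Greedy approximation.** Lemma 1 adapts the determinant argument of DeVore et al. (2013), which Wenzel et al. (2021) extended to arbitrary sequences. For Matérn kernels, Liu (2027) reports sharp bounds on sorted posterior standard deviations, due to Vazquez and Petit. Our lemma is a summed statement that holds for every kernel.

**Scheduling.** When all values are known, the problem contains weighted completion time (Smith, 1956; Eastman et al., 1964) and min-sum set cover (Feige et al., 2004; Szyfelbein, 2026). We use doubling intervals as in Hall et al. (1997), and greedy submodular coverage as in Streeter and Golovin (2008). The new difficulty is that values are estimated, and errors on expensive models must be bounded using only the costs of the comparator's models. Lemma 7 does this.

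## 3 Mathematical Problem Statement

### 3.1 Users, devices and regret

User $i\in[N]$ has a finite candidate set $\mathcal L_i$. The sets may overlap, and $\mathcal L$ is their union. Training $x\in\mathcal L$ occupies one of the $M$ devices, without interruption, for a known time $c(x)>0$. It then reveals the value $z(x)$.

The provider has a Gaussian prior with mean $\mu$ and positive semidefinite covariance $K$. We write $\mu_S$ and $\sigma_S$ for the posterior mean and standard deviation given the values on $S$ (Section A).

Let $\mathcal L(t)$ be the set of models observed by time $t$. As in Algorithm 1 of Yu et al., $\mathcal L(0)$ consists of one *initial model* per user, which has the largest prior mean in her set. Ties are resolved as part of the instance. Let $x_i^*$ maximize $z$ on $\mathcal L_i$, and put
$$b_i(t)=\max_{x\in\mathcal L(t)\cap\mathcal L_i}z(x),\qquad r(t)=\sum_{i=1}^N\big(z(x_i^*)-b_i(t)\big),\qquad \mathbf{Regret}_T=\int_0^T r(t)\,dt.$$
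We also write $c_i=c(x_i^*)$, $\bar c=\frac1N\sum_i c_i$ and $\Delta_i=z(x_i^*)-b_i(0)$.

### 3.2 Reference schedules

A *reference schedule* $\pi$ is any placement of training runs on $M$ devices. It may depend on $z$ and may repeat models. Each run is credited to some of the users whose sets contain its model. The schedule is *private* if every run is credited to a single user.

Under $\pi$, user $i$ holds the largest of $b_i(0)$ and the values of her finished credited runs. This defines $r^\pi(t)$ and $\mathbf{Regret}_T(\pi)$ as above. Let $c_i^\pi$ be the largest cost of a run credited to $i$, or zero if there is none, and set
$$C_\pi=\sum_i c_i^\pi.$$

## 4 Algorithm

Expected improvement merges predicted gain and uncertainty into one score. MM-GP-Split gives each of them its own share of device time.

An *offer* $(x,U,a)$ promises the value $a$ from model $x$ to a set $U$ of users. Given levels $h_1,\dots,h_N$, its *gain* is $\sum_{i\in U}(a-h_i)^+$. Its cost is $c(x)$. When $S$ has been observed, model $x$ has the following offers:

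- a *private offer* $(x,\{i\},\mu_S(x))$ for each $i$ with $x\in\mathcal L_i$;
- if an optional parameter $\beta$ is supplied, one *shared offer* $(x,\{i:x\in\mathcal L_i\},\ \mu_S(x)-\beta\sigma_S(x))$.

To *run a list*, drop duplicates, give each entry in order to the first free device, and wait until all have finished.

**Algorithm 1 (MM-GP-Split).** For rounds $k=0,1,2,\dots$, set $\ell_k=2^k\min_x c(x)$ and $X_k=\{x:c(x)\le\ell_k\}$. Perform two stages.

1. **Explore.** Let $S$ be the observed set. Start an empty list and set $u=0$. While $u<M\ell_k$ and $\sigma_S$ is not identically zero on $X_k$:
   - choose $x\in X_k$ maximizing $\sigma_S(x)/c(x)$;
   - append $x$ to the list, add it to $S$, and add $c(x)$ to $u$.

   Run the list.

2. **Serve.** Form the offers of the models in $X_k$ from the current posterior. Set $h_i$ to the best value observed for user $i$. Start an empty list and set $u=0$. While $u<M\ell_k$ and some offer has positive gain:
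   - choose an offer $(x,U,a)$ with the largest gain per unit cost;
   - append $x$, add $c(x)$ to $u$, and set $h_i\leftarrow\max\{h_i,a\}$ for $i\in U$.

   Run the list.

The exploration list can be built in advance because $\sigma_S$ does not depend on observed values. Each model or offer is chosen at most once per stage, so a round takes polynomial time. Once $\ell_k>(N+1)|\mathcal L|\max_xc(x)$, neither budget binds. That round exhausts all variance and all gain, and later rounds are empty.

## 5 Main Result

### 5.1 Minimax Incremental Uncertainty

Yu et al. define $\mathbf{MIU}_s(K)$ by a ratio of determinants. Equivalently, it is the maximum of $\sigma_S(x)$ over all $x$ and all sets $S$ of $s-1$ models with nonsingular covariance, and it is zero if no such $S$ exists. They set
$$\mathbf{MIU}(T,K)=\sum_{s=2}^{|\mathcal L(T)|}\mathbf{MIU}_s(K).$$
We minimize over $S$ instead:
$$w_s(K)=\min_{|S|\le s-1}\ \max_{x\in\mathcal L}\sigma_S(x),\qquad W_n(K)=\sum_{s=1}^n w_s(K).$$
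Put $W(T,K)=W_{n(T)}(K)$, where $n(T)=|\mathcal L(T)|-|\mathcal L(0)|$. As in the earlier theorem, the count refers to the algorithm being analyzed. It is always at most $MT/\min_xc(x)$.

Choose vectors $v_x$ with $\langle v_x,v_y\rangle=K(x,y)$. Their Kolmogorov widths are $d_m=\min_{\dim V\le m}\max_x\operatorname{dist}(v_x,V)$, where $V$ ranges over linear subspaces. The next lemma shows that the best designs control the uncertainty accumulated along every sequence.

**Lemma 1.** *For any models $x_1,\dots,x_n$,*
$$\sum_{j=1}^n\sigma_{\{x_1,\dots,x_{j-1}\}}(x_j)\le13\sum_{m=0}^{n-1}d_m\le13\,W_n(K).$$
*Moreover, $W_n(K)\le13\sum_{m<n}d_m$. If $K(x,x)\le1$ for all $x$, then $W(T,K)\le1+\mathbf{MIU}(T,K)$.*

### 5.2 Main Theorem

We use the assumption of Yu et al.

**Assumption 1.** For all $x$, we have $K(x,x)\le1$ and $|z(x)-\mu_S(x)|\le R\,\sigma_S(x)$. The second inequality is required for the prior ($S=\varnothing$) and for $S=\mathcal L(t)$, $t\ge0$.

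**Theorem 2.** *Run Algorithm 1 either without $\beta$ or with $\beta\ge R$. Under Assumption 1, the following hold for every $T>0$.*

*(a) For every private reference schedule $\pi$,*
$$\mathbf{Regret}_T\le54\,\mathbf{Regret}_T(\pi)+429\,R\,W(T,K)\,\frac{C_\pi}{M}.$$
*If $\beta$ is supplied, this holds for every reference schedule, with $572\beta$ in place of $429R$.*

*(b) We have $\Delta_i\le2R$ for all $i$, and*
$$\begin{aligned}\mathbf{Regret}_T&\le54\Big(\sum_i\Delta_ic_i+\frac1M\sum_{i<j}\min\{\Delta_ic_j,\Delta_jc_i\}\Big)+429\,R\,W(T,K)\frac NM\bar c\\&\le429\,R\,\big(W(T,K)+N+M\big)\frac NM\,\bar c.\end{aligned}$$

All proofs are in the Supplemental Materials. The constants have not been optimized. The theorem has three immediate consequences.

- **(price of not knowing $z$)** Let $\mathrm{OPT}_T$ be the least regret of a schedule that knows $z$. For disjoint candidate sets, such a schedule is private and never needs to give user $i$ a model costlier than $x_i^*$. Hence
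$$\mathbf{Regret}_T\le54\,\mathrm{OPT}_T+429\,R\,W(T,K)N\bar c/M.$$
For overlapping sets with equal costs, the same holds with $572\beta$ in place of $429R$.
- **(linear speedup)** The bound falls like $1/M$ until $M$ reaches $N+W(T,K)$. The earlier bound gives a speedup only while $M\lesssim\mathbf{MIU}(T,K)$, however many users are waiting.
- **(Bayesian guarantee)** If $z$ is drawn from the prior, the confidence inequalities hold with probability $1-\delta$ for $R=\sqrt{2\ln(|\mathcal L|^2/\delta)}$ (Section A). Our bound pays this square root of a logarithm. At the same radius, the earlier constant is at least $|\mathcal L|^2/\delta$.

**Discussion: Matérn tasks.** Suppose costs are $1$ and each $\mathcal L_i$ is a finite subset of its own copy of $[0,1]^d$. Within each copy, the covariance is a fixed unit-variance Matérn kernel of smoothness $\nu$. Correlations between users are arbitrary.

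**Corollary 3.** *In this setting, under Assumption 1 and for $T\ge1+N/M$,*
$$\mathbf{Regret}_T\lesssim RN+\frac{RN^2}{M}\cdot\begin{cases}(MT/N)^{1-\nu/d},&\nu<d,\\ 1+\ln(MT/N),&\nu=d,\\ 1,&\nu>d.\end{cases}$$
*The constant depends only on the kernel and $d$. For $\nu\ne d$, every randomized algorithm has expected regret at least of this order on some such instance.*

For $N\ge2$ independent users, $\mathbf{MIU}_s=1$ whenever $s\le|\mathcal L|-|\mathcal L_1|$, because observing other users says nothing about user 1. On large candidate sets the earlier bound is therefore linear in $T$ at every smoothness.

## 6 Lower Bounds

Every instance in this section satisfies the inequality in Assumption 1 for *all* sets $S$.

### 6.1 Arbitrary algorithms

**Theorem 4.** *Fix $N$, $M$ and $R>0$. The algorithms below may know $R$ and $T$.*

*(a) (Every cost vector.) Fix $W\ge1$ and $c_1,\dots,c_N>0$, with maximum $c_{\max}$. Let $T\ge c_{\max}+(Wc_{\max}+N\bar c)/M$. For every randomized algorithm there is an instance with disjoint candidate sets, $c(x_i^*)=c_i$ and $W_\infty(K)\le W$, on which*
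$$\mathbb E\,\mathbf{Regret}_T\ge\frac R{10}\Big(\sum_ic_i+\frac1M\sum_{i<j}\min\{c_i,c_j\}+W\frac NM\bar c\Big).$$

*(b) (Every uncertainty profile.) Fix $1\ge w_1\ge\dots\ge w_n>0$ with sum $W$, and let $T\ge W/M$. For every deterministic algorithm there is an instance whose nonzero $w_s(K)$ are these numbers, on which $\mathbf{Regret}_T\ge RWN\bar c/M$.*

*(c) (Every kernel.) Fix any $K$ with diagonal at most $1$. Take zero prior mean and unit costs, add an initial model of variance zero, and let all users share all models. For every deterministic algorithm and integer $T\ge1$, some $z$ gives*
$$\mathbf{Regret}_T\ge RN\max\Big\{w_1(K),\ \frac{W_{MT}(K)}{M(1+\ln T)}\Big\}.$$

Part (a) matches the first bound of Theorem 2(b) term by term, since $\Delta_i\le2R$. When all costs equal $c$, the minimax regret over instances with $W_\infty(K)\le W$ is, for **every** horizon,
$$\Theta\Big(RN\min\Big\{T,\ \frac{(W+N+M)\,c}{M}\Big\}\Big).$$
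Short horizons follow because $\mathbf{Regret}_T$ is concave in $T$ and at most $2RNT$.

In the setting of (c), apply Theorem 2(a) with $\beta=R$ to the schedule that trains the common optimum once. This gives regret at most $54RNw_1+572RNW_{MT}/M$. So, for every kernel, Algorithm 1 is within a factor $O(1+\ln T)$ of the best deterministic guarantee in that setting.

### 6.2 MM-GP-EI

Whenever a device is free, MM-GP-EI starts the unstarted model with the largest posterior value of
$$\frac1{c(x)}\sum_{i:\,x\in\mathcal L_i}\mathbb E\big(z(x)-b_i(t)\big)^+.$$
No sharper analysis of this rule can give Theorem 2.

**Theorem 5.** *Fix $N$, $M$ and $R\ge1$.*

*(a) For every integer $p\ge1$, there are an instance and a horizon with $\mathbf{MIU}(T,K)=pM$ on which MM-GP-EI has*
$$\mathbf{Regret}_T\ge\frac{R\,e^{R^2/2}}{15}\big(\mathbf{MIU}(T,K)+M\big)\frac{N^2}{M}\bar c.$$

*(b) There is a unit-cost instance with disjoint candidate sets and $W_\infty(K)\le1$ on which MM-GP-EI has $\mathbf{Regret}_N\ge RN^2/4$, however large $M$ is.*

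On the instance in (b), Algorithm 1 has regret $O(R(N+N^2/M))$.

## 7 Conclusion

The minimax regret of multi-device, multi-tenant model selection has three parts: training each optimal model, waiting for other users, and learning which models are good. MM-GP-Split attains their sum up to an absolute constant, and MM-GP-EI does not.

Our results are theoretical. The algorithm leaves devices idle at the ends of stages, and we make no claim about its empirical performance. For an individual kernel a logarithmic gap can remain. For example, when $N=M=1$ and $\nu=d$, Liu (2027) obtains bounded regret on a ball of the reproducing kernel Hilbert space (RKHS), whereas Corollary 3 gives $\ln T$.

# Supplemental Materials

## A Posterior Formulas

Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{v_y:y\in S\}$, and let $K_S^+$ be the pseudoinverse of the covariance on $S$. Then
$$\mu_S(x)=\mu(x)+K_{x,S}K_S^+\,(z-\mu)|_S,\qquad\sigma_S(x)=\|(I-P_S)v_x\|.$$
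In particular, $\sigma_S(x)$ is nonincreasing in $S$. Two standard conditions give the confidence inequality for any algorithm.

**Bounded norm.** Suppose $z(x)=\mu(x)+\langle\theta,v_x\rangle$ with $\|\theta\|\le R$. Then $z(x)-\mu_S(x)=\langle\theta,(I-P_S)v_x\rangle$, so the inequality holds for every $S$. If $K$ is block diagonal, the posterior is computed block by block. It is then enough to have such a representation on each block.

**Gaussian values.** Suppose $z$ is drawn from the prior. Reveal the observations one at a time, breaking ties by a fixed order. The next model revealed is determined by the past. So, given the past, $z(x)$ has law $\mathcal N(\mu_S(x),\sigma_S(x)^2)$, and each inequality fails with probability at most $e^{-R^2/2}$. A union bound over $|\mathcal L|$ steps and $|\mathcal L|$ models gives failure probability at most $|\mathcal L|^2e^{-R^2/2}$.

## B Proof of Lemma 1

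Let $a_j=\sigma_{\{x_1,\dots,x_{j-1}\}}(x_j)$, and let $a_{(k)}$ be the $k$-th largest of these numbers. Fix $k$. Take the vectors $v_{x_j}$ belonging to the $k$ largest $a_j$, in their original order. Let $G$ be their Gram matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$.

The determinant of $G$ is the product of the squared distances from each chosen vector to the span of the earlier chosen vectors. Removing predecessors only increases such a distance. Hence $\det G\ge a_{(k)}^{2k}$.

Project the chosen vectors onto a subspace attaining $d_m$. The Eckart–Young theorem gives $\sum_{l>m}\lambda_l\le kd_m^2$. Thus $(l-m)\lambda_l\le kd_m^2$ for $l>m$. Taking $m=\lfloor l/2\rfloor$ yields $\lambda_l\le(2k/l)\,d_{\lfloor l/2\rfloor}^2$. Since $k^k/k!\le e^k$,
$$a_{(k)}\le(\det G)^{1/(2k)}\le\sqrt{2e}\,\Big(\prod_{l=1}^kd_{\lfloor l/2\rfloor}\Big)^{1/k}.$$

Carleman's inequality states that $\sum_{k\le n}(y_1\cdots y_k)^{1/k}\le e\sum_{k\le n}y_k$ for nonnegative $y_k$. Therefore
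$$\sum_{j=1}^na_j\le e\sqrt{2e}\sum_{l=1}^nd_{\lfloor l/2\rfloor}\le(2e)^{3/2}\sum_{m=0}^{n-1}d_m\le13\sum_{m=0}^{n-1}d_m.$$
The vectors of $m$ models span a subspace of dimension at most $m$, so $d_m\le w_{m+1}$. This proves the displayed claim.

Next apply the bound to a sequence that always picks a model of largest posterior variance. For that sequence $a_s\ge w_s$, which gives $W_n\le13\sum_{m<n}d_m$.

Finally, if $\operatorname{rank}K\le s-1$, then $w_s=0$. Otherwise some $s-1$ models have nonsingular covariance, and using them as $S$ shows that $w_s\le\mathbf{MIU}_s$. Together with $w_1\le1$, this proves the last claim. ∎

## C Proof of Theorem 2

The proof has three steps.

- Lemma 6 shows that, after exploration, the uncertainty of each eligible model is at most proportional to its cost.
- Lemma 7 shows that serving contracts the regret toward that of the reference schedule.
- We sum this recursion over the rounds.

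We first record the timing. In a list of round $k$, the entries preceding any given entry cost less than $M\ell_k$ in total. Every entry therefore starts within time $\ell_k$ of the beginning of the stage, and the stage lasts at most $2\ell_k$. Round $k$ ends by time
$$4(\ell_0+\dots+\ell_k)<8\ell_k.\tag{1}$$

Let $r_k$ be the value of $r$ at the end of round $k$, and let $r_{-1}=r(0)$. Let $G_k$ be the sum of $\sigma_S(x)$ over the exploration list of round $k$, each term taken at the moment $x$ is chosen. Put $\rho_k=G_k/(M\ell_k)$.

**Lemma 6.** *If $S$ is the observed set after the exploration stage of round $k$, then*
$$\sigma_S(x)\le\rho_k\,c(x)\quad\text{for all }x\in X_k.\tag{2}$$
*Moreover, $\sum_{k:\,8\ell_k\le T}G_k\le13\,W(T,K)$.*

*Proof.* If the loop stopped because all variances on $X_k$ vanished, (2) is clear. Otherwise the list costs at least $M\ell_k$. Fix $x\in X_k$. By the greedy choice and monotonicity of the variance, each listed model $y$ contributes at least $c(y)\sigma_S(x)/c(x)$ to $G_k$. Summing over $y$ gives (2).

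Now concatenate the exploration lists of the rounds with $8\ell_k\le T$. By (1), they contain at most $n(T)$ models. When a model was chosen, the conditioning set contained all its predecessors in this sequence. Lemma 1 gives the second claim. ∎

**Lemma 7.** *Let $\pi$ be private and $\Lambda=3R$. Alternatively, let $\pi$ be arbitrary, let $\beta\ge R$ be supplied, and let $\Lambda=4\beta$. In both cases, for every $k\ge0$,*
$$r_k\le e^{-2}r_{k-1}+r^\pi(\ell_k/2)+\Lambda\rho_kC_\pi.$$

*Proof.* Let $b_i$ and $b_i'$ be the best values observed for user $i$ before and after the serving stage. Put $Z=\sum_iz(x_i^*)$.

*Step 1: offers that imitate $\pi$.* Let $I$ be the set of users who hold more than $b_i$ under $\pi$ at time $\ell_k/2$. If $I$ is empty, then $r_k\le r^\pi(\ell_k/2)$ and we are done.

Otherwise, for each $i\in I$, choose a finished credited run that attains her value, and call its model $y_i$. Then $y_i\in X_k$ and $c(y_i)\le c_i^\pi$. In the first case of the lemma, let $o_i$ be the private offer of $y_i$ to $i$. In the second, let $o_i$ be the shared offer of $y_i$.

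Let $q>0$ be the total cost of the distinct offers among the $o_i$. In both cases, distinct offers come from distinct runs of $\pi$ that finish by time $\ell_k/2$. Hence
$$2q\le M\ell_k\qquad\text{and}\qquad q\le C_\pi.\tag{3}$$

Let $a_i$ be the value promised by $o_i$ for $i\in I$, and let $a_i=b_i$ otherwise. Put $A=\sum_ia_i$. Set $\Lambda'=R$ in the first case and $\Lambda'=R+\beta$ in the second. Assumption 1 and (2) give $a_i\ge z(y_i)-\Lambda'\rho_kc(y_i)$ for $i\in I$. Therefore
$$Z-A\le r^\pi(\ell_k/2)+\Lambda'\rho_kC_\pi.\tag{4}$$

*Step 2: progress of the promised values.* Let $H(u)$ be the value of $\sum_ih_i$ when the serving loop has spent $u$. Interpolate linearly between steps, and keep $H$ constant after the last step.

At any step, $h_i\ge b_i$ for all $i$. The gains of the distinct offers $o_i$ therefore add up to at least
$$\sum_{i\in I}(a_i-h_i)^+\ge A-\sum_ih_i.$$
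So the chosen offer has gain per unit cost at least $(A-\sum_ih_i)/q$. Since $H$ is nondecreasing,
$$H'(u)\ge\frac{A-H(u)}q\quad\text{for almost every }u\in[0,M\ell_k].$$
This also holds after an early stop, because all gains then vanish and so $A\le H(u)$. It follows that $e^{u/q}(A-H(u))$ is nonincreasing on this interval. By (3),
$$H(2q)\ge(1-e^{-2})A+e^{-2}H(0).\tag{5}$$

*Step 3: from promised to observed values.* After any number of steps, each $h_i$ equals either $b_i$ or the value of a chosen offer addressed to $i$. The model $x$ of that offer is trained in this stage, so $b_i'\ge z(x)$.

A shared offer promises at most $z(x)$, because $\beta\ge R$. A private offer promises at most $z(x)+R\rho_kc(x)$, and it affects only one user. Consequently
$$\sum_ib_i'\ge H(u)-R\rho_ku\tag{6}$$
at $u=0$ and at every breakpoint. By the definition of $H$, (6) then holds for all $u\ge0$.

We apply (6) at $u=2q$, which bounds the estimation error by the comparator's cost however long the list is. Together with (5), this gives
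$$r_k=Z-\sum_ib_i'\le(1-e^{-2})(Z-A)+e^{-2}\big(Z-H(0)\big)+2R\rho_kq.$$
To finish, use (3), (4), $Z-H(0)\le r_{k-1}$ and $\Lambda'+2R\le\Lambda$. ∎

*Proof of Theorem 2(a).* Write $P=\mathbf{Regret}_T(\pi)$. No run finishes before time $\ell_0$, so $P\ge\min\{T,\ell_0\}\,r(0)$. If $T<8\ell_0$, then $\mathbf{Regret}_T\le Tr(0)\le8P$.

Otherwise, let all sums below range over $k\ge0$ with $8\ell_k\le T$, and put $Q=\sum_k\ell_kr_k$. By (1), $r(t)\le r_k$ on $[8\ell_k,16\ell_k)$. Hence
$$\mathbf{Regret}_T\le8\ell_0r(0)+8Q\le8P+8Q.$$
Since $\ell_k=2\ell_{k-1}$ and $r^\pi$ is nonincreasing,
$$\sum_k\ell_kr_{k-1}\le P+2Q,\qquad\sum_k\ell_kr^\pi(\ell_k/2)\le4\sum_k\int_{\ell_k/4}^{\ell_k/2}r^\pi(t)\,dt\le4P.$$
Lemma 6 gives $\sum_k\ell_k\rho_k\le13W(T,K)/M$. Multiplying Lemma 7 by $\ell_k$ and summing, we obtain
$$(1-2e^{-2})\,Q\le(4+e^{-2})P+13\Lambda\,W(T,K)\,C_\pi/M.$$
Therefore $\mathbf{Regret}_T\le54P+143\,\Lambda\,W(T,K)C_\pi/M$. Substituting the two values of $\Lambda$ proves (a). ∎

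*Proof of Theorem 2(b).* Let $x_i^0$ be the initial model of user $i$. Assumption 1 for the prior gives
$$z(x_i^*)\le\mu(x_i^*)+R\le\mu(x_i^0)+R\le z(x_i^0)+2R,$$
so $\Delta_i\le2R$.

Following Smith's rule, number the users so that $\Delta_i/c_i$ is nonincreasing. Let $\pi$ give one private run of each $x_i^*$, in this order, to the first free device. Then $C_\pi=N\bar c$, and the run of user $i$ finishes by time $c_i+\frac1M\sum_{j<i}c_j$. For $j<i$, the ordering gives $\Delta_ic_j=\min\{\Delta_ic_j,\Delta_jc_i\}$. Part (a) now yields the first inequality. The second follows from $\Delta_i\le 2R$ and $\min\{\Delta_ic_j,\Delta_jc_i\}\le R(c_i+c_j)$. ∎

## D Proofs of Theorem 4 and Corollary 3

In Theorems 4 and 5, initial models have mean, variance and value zero. Other prior means are zero unless stated otherwise. The bounded-norm condition of Section A verifies Assumption 1 in each construction.

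**Lemma 8.** *Suppose the candidate sets are disjoint. Besides an initial model of value zero, user $i$ has $m$ models of cost $c_i$. One of them, chosen uniformly and independently across users, has a fixed positive value. The others have value zero. Let $F_i\in(0,\infty]$ be the time at which an algorithm observes the positive model of user $i$. If $T\ge mN\bar c/M$, then*
$$\mathbb E\sum_ic_i\min\{F_i,T\}\ge\frac{m(N\bar c)^2}{8M}.$$

*Proof.* Order the $m$ models of user $i$ by completion time, breaking ties by index and placing unfinished models last. Let $J_i$ be the rank of her positive model.

We claim that $J_i$ is uniform on $[m]$. Fix the algorithm's random bits and the other users' values. Consider the execution in which all values of user $i$ are zero. The true execution agrees with it until her positive model finishes. So $J_i$ is the rank of a uniformly random model in a fixed order, which proves the claim.

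By a finite time $F_j$, the devices have spent at least $c_jJ_j$ on user $j$. Also $MT\ge\sum_jc_jJ_j$. Thus
$$M\min\{F_i,T\}\ge\sum_{j:\,F_j\le F_i}c_jJ_j.\tag{7}$$
Multiplying by $c_i$ and summing gives
$$M\sum_ic_i\min\{F_i,T\}\ge\frac12\sum_{i,j}c_ic_j\min\{J_i,J_j\}.$$
By a union bound, $\mathbb E\min\{J_i,J_j\}\ge\sum_{k=0}^{m-1}(1-2k/m)^+\ge m/4$. The lemma follows. ∎

*Proof of Theorem 4(a).* We use two constructions.

In the first, user $i$ has one non-initial model, with cost $c_i$ and value $R$. All these models have the same unit vector $v_x$, so $W_\infty(K)=1$. The regret is $R\sum_i\min\{F_i,T\}$, which is at least $R\sum_ic_i$. By (7) with $m=1$, it is also at least $\frac RM\sum_{i<j}\min\{c_i,c_j\}$.

In the second, put
$$m=\Big\lceil\frac{Wc_{\max}}{N\bar c}\Big\rceil,\qquad s_i=\frac{Wc_i}{mN\bar c}\le1.$$
Use Lemma 8 with a diagonal $K$. The $m$ models of user $i$ have standard deviation $s_i$, and her positive value is $Rs_i$. For a diagonal kernel, $w_s$ is the $s$-th largest standard deviation. So $W_\infty(K)=m\sum_is_i=W$. The hypothesis on $T$ implies $T\ge mN\bar c/M$. Therefore
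$$\mathbb E\,\mathbf{Regret}_T=\frac{RW}{mN\bar c}\,\mathbb E\sum_ic_i\min\{F_i,T\}\ge\frac{RWN\bar c}{8M}.$$
Some fixed placement of the positive models attains at least this average.

Choose whichever construction gives the larger bound, and use $\max\{a,b,c/8\}\ge(a+b+c)/10$. ∎

*Proof of Theorem 4(b).* Let all users share $n$ independent models, where model $j$ has standard deviation $w_j$ and cost $w_j$. Run the algorithm on $z\equiv0$. The total cost is $W$, so some model $j$ does not finish before time $W/M$. Change its value to $Rw_j$. The execution before $W/M$ is unchanged, and now $\bar c=w_j$. The regret is at least $NRw_jW/M$. ∎

*Proof of Theorem 4(c).* Fix an integer $t\in[1,T]$, and put $\omega_t=w_{M(t-1)+1}(K)$. We show that regret $RNt\omega_t$ can be forced. We may assume $\omega_t>0$.

Run the algorithm on $z\equiv0$. Let $S$ be the set of non-initial models that finish strictly before $t$. Then $|S|\le M(t-1)$, so some $x$ has $\sigma_S(x)\ge\omega_t$. Define
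$$\theta=R\,\frac{(I-P_S)v_x}{\sigma_S(x)},\qquad z(y)=\langle\theta,v_y\rangle.$$
This $z$ vanishes on $S$, so the execution before $t$ is unchanged. Since $z(x)\ge R\omega_t$, the regret is at least $RNt\omega_t$.

The choice $t=1$ gives the first term of the claim. The second follows from
$$W_{MT}(K)\le M\sum_{t=1}^T\omega_t\le M(1+\ln T)\max_{t\le T}t\omega_t.\qquad∎$$

*Proof of Corollary 3.* We use two standard facts about the Matérn kernel on $[0,1]^d$. Their constants depend only on the kernel and $d$.

1. For every $j\ge1$, there are $j$ points whose observation leaves posterior standard deviation $O(j^{-\nu/d})$ on the whole cube (Wu and Schaback, 1993; Wenzel et al., 2021, eq. (6)).
2. For every $m\ge1$, there are $m$ functions of RKHS norm at most $1$, with disjoint supports in the open cube and a common peak value $\Omega(m^{-\nu/d})$. These are the rescaled bumps in the lower bound of Bull (2011).

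By the first fact, the vectors of each user lie within $O(j^{-\nu/d})$ of a subspace of dimension at most $j$. This property depends only on their Gram matrix. Taking the sum of the $N$ subspaces gives $d_m\lesssim(1+\lfloor m/N\rfloor)^{-\nu/d}$. Since $n(T)\le MT$, Lemma 1 yields
$$W(T,K)\lesssim N\sum_{j=1}^{\lceil MT/N\rceil}j^{-\nu/d}.$$
Theorem 2(b) now gives the upper bound.

For the lower bound, take independent users with zero prior mean. Each user has the $m$ peak locations from the second fact, and the origin as her initial model. Her objective is $R$ times a uniformly chosen bump. Assumption 1 holds block by block. For $m\le MT/N$, Lemma 8 gives expected regret $\Omega(Rm^{1-\nu/d}N^2/M)$.

Take $m=\lfloor MT/N\rfloor$ if $\nu<d$, and $m=1$ if $\nu>d$. In either case, the instance with $m=1$ also forces regret $\Omega(RN)$ before time $1$. The larger of the two bounds has the stated order. ∎

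## E Proof of Theorem 5

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(y)=y\Phi(y)+\phi(y)$. A normal variable with mean $a$ and standard deviation $s$ has expected improvement $s\,\tau((a-b)/s)$ over $b$. The Mills ratio bound $1-\Phi(y)\ge y\phi(y)/(1+y^2)$ gives
$$\frac{\tau(0)}{\tau(-y)}\ge(1+y^2)e^{y^2/2}\qquad(y\ge0).\tag{8}$$
In particular, the factor $\tau(R)/\tau(-R)$ in the proof of Yu et al. is at least $e^{R^2/2}$.

*(a)* Put $y=R-1/R\ge0$. All users share one initial model. The other models are independent with variance $1$, and are of two kinds:

- Each user has one model of her own, with prior mean $-y$, cost $1$ and value $1/R$.
- All users share $pM$ further models, with prior mean $0$, value $0$ and cost $L=N\tau(0)/(2\tau(-y))$.

Every value is within $R$ of its prior mean, so Assumption 1 holds. Also $\bar c=1$.

While all users hold value zero, a shared model has score $N\tau(0)/L=2\tau(-y)$, and a user's own model has score $\tau(-y)$. MM-GP-EI therefore trains only shared models until $T=pL$. At that time $|\mathcal L(T)|=pM+1$, so $\mathbf{MIU}(T,K)=pM$.

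We have $1+y^2\ge3R^2/4$ and $y^2\ge R^2-2$. By (8),
$$\mathbf{Regret}_T=\frac{NpL}{R}\ge\frac{3}{8e}\,R\,e^{R^2/2}N^2p\ge\frac1{15}\,R\,e^{R^2/2}N^2(p+1).$$
Since $p+1=(\mathbf{MIU}(T,K)+M)/M$, this is the claim.

*(b)* Fix a unit vector $v$ and numbers $1\ge a_1>\dots>a_N\ge1/2$. Give user $i$ her own $M$ non-initial models, each with cost $1$, vector $a_iv$ and value $Ra_i$. The kernel has rank one, so $W_\infty(K)\le1$.

At time $0$ the scores are $a_i\tau(0)$, so all $M$ devices go to user 1. From time $1$ on, all values are known, and every model of an unserved user $i$ has score $Ra_i$. Scores do not account for runs in progress. All devices therefore go to user 2, then to user 3, and so on. User $i$ waits until time $i$, and
$$\mathbf{Regret}_N=R\sum_{i=1}^Nia_i\ge RN^2/4.\qquad∎$$
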